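\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{indentfirst}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{\Large\bfseries Worst-Case Loss of the Chernoff Bottleneck\\ with Many Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
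The Chernoff bottleneck asks how much of the error exponent $C_X$ of a hypothesis test survives when each observation $X$ is separately encoded into a representation $U$ with $I(U;X)\le R$. We determine the largest possible loss over all sources with $m$ equiprobable hypotheses and a finite alphabet. For $2\log m\le R\le m/e$, the loss is
\[
\log\frac mR+\log\log\frac mR
\]
to within $10$ nats. It is infinite for $R<\log m$, and it is $e^{-\Theta(R/m)}$ once $R/m$ exceeds a universal constant. The upper bounds depend neither on the alphabet nor on $C_X$, and they hold for every prior. They are achieved by a deterministic encoder of entropy at most $R$, which lists a few likely hypotheses and then reports, for every hypothesis, a conditional quantile of its likelihood. We also study the worst source with $C_X\ge c$. For $2\log m\le R\le m/e$, it retains the exponent $\max\{0,c-\log(m/R)\}$ up to an additive $\log\log(m/R)+O(1)$. For $1\le c\le\log m$ and $0<R\le m$, it retains $\log(1+Re^{c}/m)$ up to a constant factor. A further consequence is a source-independent bound on the loss of exponent in the discrete CEO problem at any positive rate per agent.

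\textbf{Keywords:} Chernoff bottleneck; multiple hypothesis testing; error exponent; decentralized detection; CEO problem
\end{abstract}

\section{Introduction}

In decentralized detection, a hypothesis $Y$ is inferred from many observations, each of which is compressed before the decision is made \cite{tsitsiklis}. When the same encoder $K$ is used throughout, the error probability decays exponentially. Its exponent $\CC(K)$ is the smallest Chernoff information between two of the conditional distributions of the representation $U$ \cite{chernoff,leang}. Tang and Han \cite{tanghan} recently combined this criterion with the rate constraint of the information bottleneck \cite{tishby}, and obtained the \emph{Chernoff bottleneck}
\[
C(R)=\sup_{K}\ \CC(K)\quad\text{s.t.}\quad I(U;X)\le R .
\]
For two hypotheses, they proved that $C(R)$ reaches the uncompressed exponent $C_X$ exactly when $R$ reaches the entropy of the minimal sufficient statistic. That entropy can be arbitrarily large. Yet in their experiment on two newsgroups, a small fraction of the entropy of a word preserved most of the exponent. This raises the question that we study, for any number $m$ of hypotheses: how much of the exponent can a rate constraint destroy?

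The available guarantees for compressed inference address other quantities. Hirche and Winter \cite{hirche} approximate the information bottleneck with an alphabet whose size depends only on $m$ and on the accuracy. Bhatt, Nazer, Ordentlich and Polyanskiy \cite{bhatt} bound the fraction of $I(X;Y)$ kept by a quantizer. Closest to our work, Pensia, Jog and Loh \cite{pjl} bound the fraction of the Hellinger distance kept by a quantizer, and show that with a fixed message alphabet the sample complexity can grow linearly in $m$. Mutual information and Hellinger distance saturate as the hypotheses move apart, whereas the exponent is decided by events of probability about $e^{-C_X}$. Keeping a fixed fraction of either quantity therefore certifies only a bounded exponent. For the discrete CEO problem, in which the agents use block codes, the known formulas give the exponent per unit of rate as the rate of each agent tends to zero \cite{bzv,seo}. We know of no earlier bound on $C_X-C(R)$ that is uniform over sources.

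We find such a bound and show that it cannot be improved. In the following summary, the alphabet is finite but otherwise arbitrary.
\begin{enumerate}[label=(\roman*)]
\item \textit{A universal bound.} For every source, every prior and every $\rho>0$, a deterministic encoder with $H(U)\le H(Y)+\rho$ loses at most $\log\kappa+\log\log\kappa+7$ nats of exponent, where $\kappa=\max\{e,m/\rho\}$ (Theorem~\ref{thm:encoder}, Corollary~\ref{cor:universal}). The same bound holds in the CEO problem at rate $\rho$ per agent (Corollary~\ref{cor:ceo}).

\item \textit{The worst-case loss.} For equiprobable hypotheses and $2\log m\le R\le m/e$, the supremum of $C_X-C(R)$ is $\log(m/R)+\log\log(m/R)$ to within $10$ nats, so both terms of the universal bound are needed. The supremum is infinite for $R<\log m$, and is $e^{-\Theta(R/m)}$ when $R/m$ is large (Theorem~\ref{thm:main}).

\item \textit{The rate needed for a given exponent.} Among equiprobable sources with $C_X\ge c$, the smallest value of $C(R)$ is $\max\{0,c-\log(m/R)\}$ up to an additive $\log\log(m/R)+O(1)$, for $2\log m\le R\le m/e$. It is of order $\log(1+Re^c/m)$ for $1\le c\le\log m$ and $0<R\le m$ (Theorem~\ref{thm:level}). In particular, for such $c$, the rate needed for a constant exponent is of order $me^{-c}$ rather than $m$.
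\end{enumerate}

The main difficulty is that each pair of hypotheses has its own Chernoff parameter, which may be close to $0$ or $1$. The exponent then depends on how unlikely the unlikely hypotheses are, over an unbounded range of likelihoods, and there are too many of them to describe. Our encoder first sends a short list of likely hypotheses. For every hypothesis it then reports only whether the likelihood is unusually large \emph{given the list}, and if so, roughly at which quantile. This message is almost always empty. It nevertheless controls all positive moments of the likelihood at once, and hence all Chernoff parameters at once.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:encoder} constructs the encoder, Section~\ref{sec:shape} determines the worst-case loss, and Section~\ref{sec:level} treats sources with a prescribed exponent. Section~\ref{sec:conclusion} lists the cases that remain open.

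\section{Problem Setup}\label{sec:setup}

A \emph{source} consists of a positive prior $\pi$ on $[m]=\{1,\dots,m\}$, with $m\ge2$, and distributions $P_1,\dots,P_m$ on a finite set $\mathcal X$. Here $Y\sim\pi$, and $X\sim P_i$ given $Y=i$. Let $\mu=\sum_i\pi_iP_i$, and discard the symbols with $\mu(x)=0$. The individual $P_i$ may have zeros. The normalized likelihoods and the posteriors are
\[
y_i(x)=\frac{P_i(x)}{\mu(x)},\qquad w_i(x)=\pi_iy_i(x).
\]
Logarithms are natural, $t_+=\max\{t,0\}$ and $\log_+t=(\log t)_+$. The letter $A$ denotes a large enough universal constant, and the constants implied by $\asymp$, $O$ and $\Theta$ are universal.

For $0<s<1$, put
\[
B_s(P,Q)=\sum_xP(x)^sQ(x)^{1-s},\qquad C(P,Q)=-\log\inf_{0<s<1}B_s(P,Q).
\]
An encoder $K=K_{U|X}$ is a channel with a finite output alphabet, and $KP$ is its output distribution when the input has distribution $P$. Define
\[
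C_X=\min_{i\ne j}C(P_i,P_j),\qquad \CC(K)=\min_{i\ne j}C(KP_i,KP_j),\qquad C(R)=\sup_{K:\,I(U;X)\le R}\CC(K).
\]
The Bayes error from $n$ separately encoded samples is $e^{-n\CC(K)+o(n)}$ \cite{leang}, and data processing gives $C(R)\le C_X$. For $m=2$, this is the curve of \cite{tanghan}.

\begin{problem}
With both extrema taken over the sources with $m$ equiprobable hypotheses, determine
\[
\Delta_m(R)=\sup_{C_X<\infty}\big(C_X-C(R)\big)\qquad\text{and}\qquad C_m(R,c)=\inf_{C_X\ge c}C(R).
\]
\end{problem}

We use two simple observations repeatedly. First, by Fact~\ref{fact:B}(b), for $i\ne j$,
\begin{equation}\label{eq:overlap}
P_i\{x:P_j(x)\ge P_i(x)\}\le\sum_x\min\{P_i(x),P_j(x)\}\le e^{-C_X}.
\end{equation}
Second, the \emph{erasure source}, in which $X$ is erased with probability $e^{-c}$ and equals $Y$ otherwise, has $C_X=c$.

\section{A Universal Bound on the Loss}\label{sec:encoder}

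The prior is arbitrary in this section. Theorem~\ref{thm:encoder} rests on three lemmas. The first says that few false hypotheses have a likelihood far above $e^{-C_X}$.

\begin{lemma}[Few rivals]\label{lem:rivals}
If $C_X<\infty$, then for every $\theta>0$,
\[
\E\sum_{i\ne Y}\log_+\frac{y_i(X)}{\theta}\le4m\sqrt{e^{-C_X}/\theta}.
\]
\end{lemma}

\begin{proof}
Appendix~\ref{pf:rivals}.
\end{proof}

The second lemma provides an upper bound on a likelihood that is cheap to describe.

\begin{lemma}[Quantile envelope]\label{lem:envelope}
Let $V$ be a function on $\mathcal X$, let $y:\mathcal X\to[0,\infty)$, and let $1<b\le\lambda$. Define
\begin{gather*}
q(x)=\mu\{y\ge y(x)\mid V=V(x)\},\qquad W(x)=\Big\lceil\log_b\frac1{\lambda q(x)}\Big\rceil_+,\\
\hat y(x)=\max\{y(x'):V(x')=V(x),\ W(x')=W(x)\}.
\end{gather*}
Then
\begin{enumerate}[label=(\roman*)]
\item $\mu\{W\ge l\}\le b^{1-l}/\lambda$ for every integer $l\ge1$;
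\item $\E[\varphi(V)\,\hat y^{\,t}]\le\lambda\,\E[\varphi(V)\,y^t]$ for every $t>0$ and every function $\varphi\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work conditionally on a value of $V$. For $z>0$, we have $\mu\{q\le z\}\le z$. Indeed, if this event is nonempty, it equals $\{y\ge y(x_0)\}$, where $x_0$ minimizes $y$ on the event, and so it has probability $q(x_0)\le z$. For $l\ge1$, the condition $W\ge l$ is equivalent to $q<b^{1-l}/\lambda$. This proves (i).

For (ii), fix $\theta>0$ and let $p=\mu\{y\ge\theta\}$. We claim that
\begin{equation}\label{eq:tail}
\mu\{\hat y\ge\theta\}\le\lambda p .
\end{equation}
This is trivial if $p\ge1/\lambda$, so let $p<1/\lambda$. If $\hat y(x)\ge\theta$, there is $x'$ with $W(x')=W(x)$ and $y(x')\ge\theta$. Then $q(x')\le p<1/\lambda$, so the common value $l$ of $W$ is at least $1$. Both $q(x)$ and $q(x')$ lie in $[b^{-l}/\lambda,\,b^{1-l}/\lambda)$, and hence $q(x)\le bp$. The event $\{q\le bp\}$ has probability at most $bp\le\lambda p$, which proves \eqref{eq:tail}. Integrating \eqref{eq:tail} against $t\theta^{t-1}d\theta$, multiplying by $\varphi(V)$ and averaging over $V$ gives (ii).
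\end{proof}

We can now describe the encoder. Its parameters are $\gamma>1$, $1<b\le\lambda$, and a rule that assigns to each $x$ a list $T=T(x)\subseteq\{i:P_i(x)>0\}$. The first message is
\[
V=(i,\ell_i)_{i\in T},\qquad \ell_i=\Big\lfloor\log_\gamma\frac1{w_i(X)}\Big\rfloor .
\]
For each $j\in[m]$, Lemma~\ref{lem:envelope} applied to $V$ and $y_j$ gives a message $W_j$ and an envelope $\hat y_j$. The \emph{two-stage encoder} $K$ outputs $U=(V,W_1,\dots,W_m)$, which is a function of $X$.

\begin{lemma}[Two-stage encoder]\label{lem:twostage}
For all $i\ne j$ and $0<s<1$,
\[
B_s(KP_i,KP_j)\le\gamma\lambda\,B_s(P_i,P_j)+\max_{l\in[m]}P_l\{l\notin T\}.
\]
\end{lemma}

\begin{proof}
Let $\bar y_i=\E[y_i(X)\mid U]$. Then
\[
B_s(KP_i,KP_j)=\E[\bar y_i^{\,s}\bar y_j^{\,1-s}],\qquad B_s(P_i,P_j)=\E[y_i^sy_j^{1-s}].
\]
The envelope $\hat y_j$ is a function of $U$ that dominates $y_j$, so $\bar y_j\le\hat y_j$. For $i\in T$, the number $\tilde y_i=\gamma^{-\ell_i}/\pi_i$ is a function of $V$ with $y_i\le\tilde y_i\le\gamma y_i$, so $\bar y_i\le\tilde y_i$. By Lemma~\ref{lem:envelope}(ii),
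\begin{align*}
\E[\one\{i\in T\}\,\bar y_i^{\,s}\bar y_j^{\,1-s}]
&\le\E[\one\{i\in T\}\,\tilde y_i^{\,s}\hat y_j^{\,1-s}]\\
&\le\lambda\,\E[\one\{i\in T\}\,\tilde y_i^{\,s}y_j^{1-s}]
\le\gamma\lambda\,\E[\one\{i\in T\}\,y_i^sy_j^{1-s}].
\end{align*}
Exchanging the roles of $i$ and $j$ gives the same bound on the event $\{i\notin T,\ j\in T\}$, which is also determined by $V$. These two disjoint events contribute at most $\gamma\lambda B_s(P_i,P_j)$. By H\"older's inequality, the event $\{i,j\notin T\}$ contributes at most $P_i\{i\notin T\}^sP_j\{j\notin T\}^{1-s}$.
\end{proof}

\begin{theorem}[Universal encoder]\label{thm:encoder}
Every source has the following two properties.
\begin{enumerate}[label=(\roman*)]
\item For each $\lambda\ge2$, there is a deterministic encoder $K$ with
\[
H(U|Y)\le\frac{10m}{\lambda}\log(7\lambda),\qquad\CC(K)\ge C_X-\log(5\lambda).
\]
\item For each $0<\epsilon\le\frac12$, there is a deterministic encoder $K$ with
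\[
H(U|Y)\le Am\log\frac1\epsilon,\qquad\CC(K)\ge C_X-3\epsilon.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $C_X=\infty$, then $Y$ is a function of $X$ and we take $U=Y$. So let $c=C_X<\infty$. In both parts we use a two-stage encoder whose list contains only hypotheses with $y_i\ge\delta$, for some $\delta>0$. To bound $H(V|Y)$, define the nonnegative integers
\[
J_0=\begin{cases}2\ell_Y,&Y\in T,\\1,&Y\notin T,\end{cases}
\qquad
J_i=\begin{cases}1+\big\lfloor\log_\gamma\frac1{\pi_i\delta}\big\rfloor-\ell_i,&i\in T\setminus\{Y\},\\0,&\text{otherwise},\end{cases}
\quad i\in[m].
\]
Together with $Y$ they determine $V$. Therefore
\begin{equation}\label{eq:split}
H(U|Y)\le H(J_0)+\sum_{i=1}^mH(J_i)+\sum_{j=1}^mH(W_j).
\end{equation}
Since $\E\log(1/w_Y)=H(Y|X)$, we also have
\begin{equation}\label{eq:J}
\E J_0\le\Pr\{Y\notin T\}+\frac{2H(Y|X)}{\log\gamma},\qquad
J_i\le\one\{i\in T\setminus\{Y\}\}\Big(2+\log_\gamma\frac{y_i}{\delta}\Big).
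\end{equation}

\textit{Part (i): the exponent.} If $c\le\log\lambda$, a constant encoder suffices. Otherwise, set
\[
\gamma=e,\qquad b=2,\qquad\delta=\lambda e^{-c}<1,\qquad r=m/\lambda.
\]
Let $N_i(x)$ be the number of $j\ne i$ with $P_j(x)\ge P_i(x)$, and take
\[
T=\{i:\ y_i\ge\delta\ \text{ and }\ N_i<r\}.
\]
By \eqref{eq:overlap}, the mean of $N_i$ under $P_i$ is at most $me^{-c}=r\delta$. Hence $P_i\{N_i\ge r\}\le\delta$. Also $P_i\{y_i<\delta\}\le\delta$, because $P_i=y_i\mu$. Lemma~\ref{lem:twostage} now gives
\[
B_s(KP_i,KP_j)\le e\lambda\,B_s(P_i,P_j)+2\lambda e^{-c}.
\]
Taking the infimum over $s$ for each pair yields $e^{-\CC(K)}\le(e+2)\lambda e^{-c}\le5\lambda e^{-c}$.

\textit{Part (i): the rate.} We have $\Pr\{N_Y\ge1\}\le r\delta\le r$. When $N_Y=0$, the hypothesis $Y$ is the unique maximizer of the likelihood. In that case $y_Y\ge\sum_i\pi_iy_i=1>\delta$, and so $Y\in T$. It follows that $\Pr\{Y\notin T\}\le r$, and that the Bayes error $P_e$ from one sample $X$ is at most $r$. Fact~\ref{fact:fano} gives
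\[
H(Y|X)\le r\log(e\lambda),\qquad\Pr\{w_Y\le1/e\}\le2r.
\]
Thus $\Pr\{J_0\ne0\}\le3r$ and, by \eqref{eq:J}, $\E J_0\le2r\log\lambda+3r$. Using Fact~\ref{fact:entropy} and $2/\lambda\le r$,
\begin{equation}\label{eq:H0}
H(J_0)\le5r\log\lambda+4r.
\end{equation}

A member $i$ of $T$ with the smallest likelihood has $N_i\ge|T|-1$, so $|T|<r+1$. If $r\ge1$, then $|T|\le2r$. If $r<1$, then $|T|\le1$, and $T=\{Y\}$ except with probability at most $r$. In either case,
\[
\sum_{i=1}^m\Pr\{J_i\ne0\}=\E|T\setminus\{Y\}|\le2r.
\]
Write $\log(y_i/\delta)\le\log\lambda+\log_+(y_i/\theta)$ with $\theta=\lambda^2e^{-c}$. By \eqref{eq:J} and Lemma~\ref{lem:rivals},
\[
\sum_{i=1}^m\E J_i\le2r(2+\log\lambda)+4r.
\]
Fact~\ref{fact:entropy} then gives
\begin{equation}\label{eq:Hi}
\sum_{i=1}^mH(J_i)\le4r\log\lambda+10r.
\end{equation}

Finally, Lemma~\ref{lem:envelope}(i) gives $\Pr\{W_j\ne0\}\le1/\lambda$ and $\E W_j\le2/\lambda$. By Fact~\ref{fact:entropy}, $\sum_jH(W_j)\le r\log\lambda+4r$. Substituting this, \eqref{eq:H0} and \eqref{eq:Hi} into \eqref{eq:split},
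\[
H(U|Y)\le10r\log\lambda+18r\le10r\log(7\lambda).
\]

\textit{Part (ii).} Take $\gamma=b=\lambda=e^\epsilon$, $\delta=\epsilon e^{-c}$ and $T=\{i:y_i\ge\delta\}$. Then $P_i\{i\notin T\}\le\delta$, and Lemma~\ref{lem:twostage} gives
\[
e^{-\CC(K)}\le(e^{2\epsilon}+\epsilon)e^{-c}\le e^{3\epsilon-c}.
\]
By \eqref{eq:J}, Lemma~\ref{lem:rivals} with $\theta=\delta$, and Lemma~\ref{lem:envelope}(i),
\[
\E J_0\le1+\frac{2\log m}{\epsilon},\qquad\frac1m\sum_{i=1}^m\E J_i\le2+4\epsilon^{-3/2},\qquad\E W_j\le\frac1\epsilon .
\]
The second bound of Fact~\ref{fact:entropy} and the concavity of the logarithm show that \eqref{eq:split} is at most $Am\log(1/\epsilon)$.
\end{proof}

\begin{corollary}[Universal bound]\label{cor:universal}
Let $\rho>0$ and $\kappa=\max\{e,m/\rho\}$. Every source has a deterministic encoder with $H(U|Y)<\rho$ and $\CC(K)\ge C_X-\log\kappa-\log\log\kappa-7$. In particular,
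\[
C\big(H(Y)+\rho\big)\ge C_X-\log\kappa-\log\log\kappa-7.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:encoder}(i) with $\lambda=100\kappa\log\kappa$. Since $\kappa\ge e$, we have $\log(7\lambda)\le8\log\kappa$, and so $H(U|Y)\le0.8\,m/\kappa<\rho$. Moreover $\log500<7$, and $I(U;X)=H(U)\le H(Y)+H(U|Y)$.
\end{proof}

Because the bound is on $H(U)$, a prefix code realizes it on a single observation, at the cost of at most one extra bit on average. With block codes, the term $H(Y)$ disappears. In the CEO problem \cite{bzv}, $n$ agents observe an i.i.d.\ sequence of hypotheses through independent copies of the channel $i\mapsto P_i$. Each agent encodes its own sequence at $\rho$ nats per symbol. Let $P_e^{\rm CEO}(n,\rho)$ be the infimum of the symbol error rate over all block lengths and all codes.

\begin{corollary}[CEO problem]\label{cor:ceo}
For every source and every $\rho>0$, with $\kappa=\max\{e,m/\rho\}$,
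\[
\liminf_{n\to\infty}-\frac1n\log P_e^{\rm CEO}(n,\rho)\ge C_X-\log\kappa-\log\log\kappa-7.
\]
\end{corollary}

\begin{proof}
Each agent applies the encoder of Corollary~\ref{cor:universal} to every symbol. The outputs $U_1,\dots,U_n$ at one time instant are exchangeable, so $H(U_l|U_1,\dots,U_{l-1})$ is nonincreasing in $l$. Hence, for every nonempty $S\subseteq[n]$,
\[
\frac{H(U_S|U_{S^c})}{|S|}\le\frac{H(U_1,\dots,U_n)}n\le H(U|Y)+\frac{H(Y)}n .
\]
The right side is smaller than $\rho$ for large $n$. By the Slepian--Wolf theorem \cite[Section~15.4]{cover}, the decoder then recovers all the outputs with an error probability that vanishes with the block length. The Bayes test based on these outputs has exponent $\CC(K)$.
\end{proof}

\section{Global Shape of the Worst-Case Loss}\label{sec:shape}

From now on the hypotheses are equiprobable. The following source shows that Theorem~\ref{thm:encoder}(i) is tight. It contains many independent rare events, each of which matters to one pair of hypotheses. A group of decoy hypotheses makes all of these events expensive to describe.

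\begin{example}[Decoy source]\label{ex:decoy}
Let $m\ge6$, $2\le k\le m/3$, $c\ge\log(2k)$ and $\eta=e^{-c}$. Put $p=\lfloor m/3\rfloor$ and $d=m-2p$, so that $p\ge m/5$ and $d\ge m/3$. The alphabet consists of $[d]\times\{0,1\}^p$ and of $2p$ further symbols $\xi_a,\xi_a'$, $a\in[p]$. Let $Q$ be the law of $(L,Z_1,\dots,Z_p)$, where the coordinates are independent, $L$ is uniform on $[d]$, and $Z_a\sim\mathrm{Bern}(1/k)$. The $m$ hypotheses are the \emph{decoys} $Q(\cdot\,|L=l)$, $l\in[d]$, and
\begin{align*}
F_a&=\eta k\,Q(\cdot\,|Z_a=1)+\eta\,\delta_{\xi_a'}+(1-\eta k-\eta)\,\delta_{\xi_a},\\
F_a'&=\eta\,Q(\cdot\,|Z_a=0)+(1-\eta)\,\delta_{\xi_a'},\qquad a\in[p],
\end{align*}
where $\delta_\xi$ is the point mass at $\xi$.
\end{example}

\begin{lemma}\label{lem:decoy}
The decoy source has $c\le C_X<\infty$. Let $K$ be any encoder with $I(U;X)\le R$, and let $\kappa=m/R$.
\begin{enumerate}[label=(\roman*)]
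\item If $k\le\kappa/120$, then $\CC(K)\le c-\log k+\log2$.
\item If $k\ge64$, $k/\log k\le\kappa/60$ and $c\ge2\log^2k$, then $\CC(K)\le c-\log k+\log2+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Appendix~\ref{pf:decoy}.
\end{proof}

Part (ii) is the origin of the second logarithm. The symbol $\xi_a'$ pushes the Chernoff parameter of the pair $F_a,F_a'$ towards $1$. The encoder must then report the event $Z_a=1$ with few false alarms, and this costs of order $k^{-1}\log k$ nats rather than $k^{-1}$.

\begin{lemma}[High rates]\label{lem:high}
For $R\ge m$, we have $\Delta_m(R)\ge e^{-AR/m}$.
\end{lemma}

\begin{proof}
Appendix~\ref{pf:high}.
\end{proof}

\begin{theorem}[Worst-case loss]\label{thm:main}
Let $m\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $R<\log m$, then $\Delta_m(R)=\infty$.
\item If $2\log m\le R\le m/e$, then
\[
\Big|\Delta_m(R)-\log\frac mR-\log\log\frac mR\Big|\le10.
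\]
\item If $R\ge Am$, then $e^{-AR/m}\le\Delta_m(R)\le e^{-R/(Am)}$.
\end{enumerate}
The upper bounds in (ii) and (iii) hold for every prior and are achieved by deterministic encoders.
\end{theorem}

\begin{proof}
\textit{Part (i).} Suppose that $\CC(K)\ge E\ge0$. By \eqref{eq:overlap} applied to $U$, the Bayes error from one sample $U$ is at most $me^{-E}$. Fact~\ref{fact:fano} gives
\[
R\ge I(U;Y)\ge\log m-m(1+E)e^{-E}.
\]
Hence $C(R)$ is bounded by a function of $m$ and $R$ alone, while erasure sources have arbitrarily large finite $C_X$.

\textit{Part (ii).} Let $\kappa=m/R\ge e$. For any prior, $\rho=R-H(Y)$ is at least $R/2$. Corollary~\ref{cor:universal} therefore gives
\begin{equation}\label{eq:upper}
C(R)\ge C_X-\log(2\kappa)-\log\log(2\kappa)-7\ge C_X-\log\kappa-\log\log\kappa-9.
\end{equation}

If $\kappa<1500$, then $\log\kappa+\log\log\kappa<10$, and the lower bound follows from $\Delta_m(R)\ge0$. If $\kappa\ge1500$, use the decoy source with
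\[
k=\frac\kappa{60}\log\frac\kappa{60},\qquad c=2\log^2k.
\]
Then $k\ge64$ and $k/\log k\le\kappa/60$. Also $k\le m\log m/(60R)\le m/120$, so the source is well defined. Since $\log(\kappa/60)\ge0.4\log\kappa$, Lemma~\ref{lem:decoy}(ii) yields
\[
C_X-C(R)\ge\log k-\log2-1\ge\log\kappa+\log\log\kappa-7.
\]

\textit{Part (iii).} The lower bound is Lemma~\ref{lem:high}. Theorem~\ref{thm:encoder}(ii) and $H(Y)\le m$ show that the loss is at most $3\epsilon$ at rate $O(m\log(1/\epsilon))$. Solving for $\epsilon$ gives the upper bound.
\end{proof}

\begin{remark}
Tang and Han \cite{tanghan} assume that every $P_i$ is strictly positive. This restriction affects only the constants in Theorem~\ref{thm:main}. Mix each $P_i$ with weight $\theta$ of the uniform distribution on $\mathcal X$, and mark the new quantities by a prime. Facts~\ref{fact:B}(a) and~\ref{fact:mi} give $C'(R)\le C(R/(1-\theta))-\log(1-\theta)$. Moreover, $\liminf_{\theta\to0}C_X'\ge C_X$, because the Chernoff information is a supremum of continuous functions.
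\end{remark}

\section{What Rate Does a Given Exponent Require?}\label{sec:level}

Theorem~\ref{thm:main} says nothing when $C_X$ is smaller than the loss, or when $R<\log m$. In these regimes we use a randomized encoder, which adds Gaussian noise to the square roots of a reweighted posterior. Sending one perturbed statistic per hypothesis is an idea that also appears in locally private testing \cite{gopi}.

\begin{lemma}[Noisy posterior]\label{lem:gauss}
Let $0<c\le\min\{C_X,\log m\}$, $G=me^{-c}$ and $e^{-c}\le\epsilon\le1$. There is an encoder with
\[
I(U;X)\le\frac{8G}{\epsilon^3},\qquad\CC(K)\ge\frac12\log\frac1{44\epsilon}.
\]
\end{lemma}

\begin{proof}
Appendix~\ref{pf:gauss}.
\end{proof}

\begin{theorem}[Worst-case curve]\label{thm:level}
Let $m\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For $c>0$ and $2\log m\le R\le m/e$,
\[
-\log\log\frac mR-9\le C_m(R,c)-\Big(c-\log\frac mR\Big)_+\le6.
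\]
The upper bound holds for all $R\ge1$.
\item For $1\le c\le\log m$ and $0<R\le m$,
\[
C_m(R,c)\asymp\log\Big(1+\frac{Re^c}{m}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (i).} The lower bound follows from \eqref{eq:upper} and $C(R)\ge0$. For the upper bound, let $R\ge1$ and $\kappa=m/R$. If $\kappa<240$, the erasure source gives $C_m(R,c)\le c\le(c-\log\kappa)_++\log240$. Otherwise, take the decoy source with $k=\kappa/120$ and with $\max\{c,\log(2k)\}$ in place of $c$. By Lemma~\ref{lem:decoy}(i),
\[
C(R)\le\max\{c-\log\kappa+\log240,\ \log4\}.
\]
Both cases give the claim, since $\log240<6$.

\textit{Part (ii): lower bound.} Put $G=me^{-c}$ and $t=R/G\le e^c$, and consider a source with $C_X\ge c$. It has an encoder with rate at most $AG$ and exponent at least $1/2$. For $c\ge2\log44$, this is Lemma~\ref{lem:gauss} with $\epsilon=44^{-2}$. For smaller $c$, it is Theorem~\ref{thm:encoder}(ii) with $\epsilon=1/6$, because then $m\le44^2G$.

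Use this encoder with probability $\theta=\min\{1,t/A\}$, and send a fixed new symbol otherwise. By time-sharing \cite[Lemma~3.4]{tanghan}, the rate is multiplied by $\theta$, and each $B_s$ becomes $1-\theta+\theta B_s$. Hence
\[
C(R)\ge\theta(1-e^{-1/2})\ge\tfrac13\min\{1,t/A\}.
\]
This is the required bound for $t\le8\cdot44^6$. For larger $t$, the value $\epsilon=(8/t)^{1/3}$ lies in $[e^{-c},44^{-2}]$, and Lemma~\ref{lem:gauss} gives
\[
C(R)\ge\frac14\log\frac1\epsilon=\frac1{12}\log\frac t8 .
\]

\textit{Part (ii): upper bound.} Applying (i) at the rate $\max\{R,1\}$ gives $C_m(R,c)\le\log_+t+6$. This suffices for $t\ge1/16$, so let $t<1/16$.

Put $k=\lceil e^c\rceil\le m$, and split $[m]$ into blocks whose sizes lie in $[k,2k)$. The observation $X=(S_l)_l$ names one member $S_l$ of each block $l$. Let $Q$ be its uniform distribution, and let $P_i=Q(\cdot\,|S_l=i)$ for $i$ in block $l$. Then $\mu=Q$, and Fact~\ref{fact:B}(b) gives $C_X\ge\log k\ge c$. If $I(U;X)\le R$, then by Fact~\ref{fact:mi},
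\[
\frac1m\sum_i\D(KP_i\|KQ)\le\frac{2k}m\sum_lI(U;S_l)\le\frac{2kR}m\le4t.
\]
Choose the two hypotheses $i,j$ with the smallest divergences. Fact~\ref{fact:B}(d) gives $B_{1/2}(KP_i,KP_j)\ge1-8t$, and Fact~\ref{fact:B}(c) gives $\CC(K)\le-2\log(1-8t)\le32t$.
\end{proof}

Part (i) identifies the worst-case curve exactly on the scale $\log m$.

\begin{corollary}
For fixed $\alpha>0$ and $0<\beta<1$,
\[
\lim_{m\to\infty}\frac{C_m(m^\beta,\alpha\log m)}{\log m}=(\alpha+\beta-1)_+ .
\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Once the rate exceeds the entropy of the hypothesis, the loss of the Chernoff bottleneck is bounded in terms of the excess rate per hypothesis alone (Corollary~\ref{cor:universal}). For equiprobable hypotheses and $2\log m\le R\le m/e$, the worst loss is $\log(m/R)+\log\log(m/R)+O(1)$ (Theorem~\ref{thm:main}). The encoder is deterministic and the converse allows randomization, so in this range randomization improves the worst case by at most a constant.

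Several cases remain open. For $\log m\le R<2\log m$, we have not determined the worst-case loss. The term $\log\log(m/R)$ is shown to be necessary only for sources whose exponent is at least of order $\log^2(m/R)$, and Theorem~\ref{thm:level}(i) leaves it undecided for smaller exponents. The multiplicative law of Theorem~\ref{thm:level}(ii) does not cover $c<1$. Finally, our converses concern one encoder shared by all observations. We do not prove that Corollary~\ref{cor:ceo} is tight for general block codes.

\appendix

\section{Several Facts Used in the Proof}

\begin{fact}\label{fact:B}
The following hold for distributions on a finite set.
\begin{enumerate}[label=(\alph*)]
\item If $P\ge\alpha P'$ and $Q\ge\beta Q'$ pointwise, then $B_s(P,Q)\ge\alpha^s\beta^{1-s}B_s(P',Q')$.
\item $\sum_x\min\{P(x),Q(x)\}\le e^{-C(P,Q)}\le P(\operatorname{supp}Q)$.
\item $B_{1/2}(P,Q)^2\le e^{-C(P,Q)}\le B_{1/2}(P,Q)$.
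\item $1-B_{1/2}(P,Q)\le\D(P\|M)+\D(Q\|M)$ for every distribution $M$.
\end{enumerate}
\end{fact}

Part (a) and the first inequality in (b) hold term by term. The second inequality in (b) is the limit $s\to1$. Part (c) holds because $\log B_s$ is convex and nonpositive. Part (d) follows from $1-B_{1/2}(P,Q)=\frac12\|\sqrt P-\sqrt Q\|_2^2$, the triangle inequality, and $\|\sqrt P-\sqrt M\|_2^2\le\D(P\|M)$.

\begin{fact}\label{fact:entropy}
If $J$ takes values in $\{0,1,2,\dots\}$ and $\lambda\ge2$, then
\[
H(J)\le\frac2\lambda+\Pr\{J\ne0\}\log\lambda+\E J,\qquad H(J)\le1+\log(1+\E J).
\]
\end{fact}

The first bound compares $H(J)$ with the cross-entropy against the law with masses $1-1/\lambda$ at $0$ and $2^{-l}/\lambda$ at $l\ge1$. The second holds because the geometric law maximizes the entropy for a given mean.

\begin{fact}\label{fact:fano}
Let $P_e=\E[1-\max_iw_i(X)]$ be the Bayes error, and suppose that $P_e\le r\le m$. Then
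\[
H(Y|X)\le r\log(em/r),\qquad\Pr\{w_Y(X)\le1/2\}\le2r.
\]
\end{fact}

The first bound follows from Fano's inequality \cite[Theorem~2.10.1]{cover}, since $r\log(em/r)$ increases on $(0,m]$. The second follows from $\sum_iw_i\one\{w_i\le1/2\}\le2(1-\max_iw_i)$.

\begin{fact}\label{fact:mi}
For a fixed encoder, write $I_Q$ for the mutual information under the input law $Q$. If $\mu\ge\alpha Q$, then $I_\mu(U;X)\ge\alpha I_Q(U;X)$. If the coordinates $X_l$ of $X$ are independent under $Q$, then $\sum_lI_Q(U;X_l)\le I_Q(U;X)$.
\end{fact}

These follow from concavity in the input law and from the chain rule, respectively \cite{cover}.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rivals}}\label{pf:rivals}

Let $c=C_X$, fix $t>0$, and let $N$ be the number of $i$ with $y_i(X)\ge t$. Then $tN(N-1)\le\sum_{i\ne j}\min\{y_i,y_j\}$. By \eqref{eq:overlap}, each term has mean at most $e^{-c}$. Hence
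\[
\E(N-1)_+\le\sqrt{\E[N(N-1)]}\le m\sqrt{e^{-c}/t}.
\]
For each $i$, the probability of $\{y_i\ge t>y_Y\}$ is at most $e^{-c}$, by \eqref{eq:overlap} conditionally on $Y$. It is also at most $1/t$, since $\E y_i=1$. It is therefore at most $\sqrt{e^{-c}/t}$. Separating the cases $y_Y\ge t$ and $y_Y<t$ gives
\[
\E\,\#\{i\ne Y:y_i\ge t\}\le\E(N-1)_++\sum_i\Pr\{y_i\ge t>y_Y\}\le2m\sqrt{e^{-c}/t}.
\]
Integrating against $dt/t$ over $[\theta,\infty)$ proves the lemma.

\subsection{Proof of Lemma~\ref{lem:decoy}}\label{pf:decoy}

\textit{Separation.} We use Fact~\ref{fact:B}(b). Distinct decoys have disjoint supports. The law $F_a'$ gives mass at most $\eta$ to the support of any hypothesis other than $F_a$ and itself. The law $F_a$ gives mass $\eta$ to the support of $F_a'$, mass $\eta k\cdot k^{-1}=\eta$ to the support of $F_{a'}$ for $a'\ne a$, and mass $\eta k/d\le\eta$ to the support of a decoy. These cases cover all pairs, so $C_X\ge c$. The supports of $F_a$ and $F_a'$ intersect, so $C_X<\infty$.

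\textit{The rate constraint.} Define the output laws
\[
S_a=K\,Q(\cdot\,|Z_a=1),\qquad S_a'=K\,Q(\cdot\,|Z_a=0),\qquad M=KQ=\tfrac1kS_a+\big(1-\tfrac1k\big)S_a'.
\]
The decoys give $\mu\ge\frac dmQ\ge\frac13Q$. By Fact~\ref{fact:mi}, $\sum_aI_Q(U;Z_a)\le3R$. Since $I_Q(U;Z_a)\ge\frac1k\D(S_a\|M)$ and $p\ge m/5$,
\begin{equation}\label{eq:avg}
\frac1p\sum_{a=1}^p\D(S_a\|M)\le\frac{15k}\kappa .
\end{equation}

\textit{Proof of (i).} By \eqref{eq:avg}, there are $a\ne a'$ with $\D(S_a\|M)+\D(S_{a'}\|M)\le30k/\kappa\le1/4$. By Pinsker's inequality, the total variation distance between $S_a$ and $S_{a'}$ is at most $1/2$. Thus $\sum_u\min\{S_a(u),S_{a'}(u)\}\ge1/2$. Fact~\ref{fact:B}(a,b) gives $B_s(KF_a,KF_{a'})\ge\eta k/2$ for every $s$, which is the claim.

\textit{Proof of (ii).} By \eqref{eq:avg}, some $a$ has $\D(S_a\|M)\le\frac14\log k$. Let $\mathcal E=\{u:S_a'(u)<S_a(u)/k\}$. On $\mathcal E$ we have $M\le2S_a/k$, so $M(\mathcal E)\le2/k$. Data processing gives
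\[
\tfrac14\log k\ge\D(S_a\|M)\ge S_a(\mathcal E)\log\frac k2-\log2.
\]
Since $k\ge64$, this forces $S_a(\mathcal E)\le1/2$. Summing over the complement of $\mathcal E$ gives $B_s(S_a,S_a')\ge\frac12k^{-(1-s)}$. We now apply Fact~\ref{fact:B}(a) twice, first to the components $S_a,S_a'$ and then to the common component $K(\cdot\,|\xi_a')$:
\[
B_s(KF_a,KF_a')\ge\frac\eta2\,k^{1-2(1-s)},\qquad
B_s(KF_a,KF_a')\ge\eta^s(1-\eta)^{1-s}\ge\frac\eta2\,e^{(1-s)c}.
\]
If $1-s\le1/(2\log k)$, the first bound is at least $\eta k/(2e)$. Otherwise, the second bound is at least $\eta k/2$, because $c\ge2\log^2k$. Hence $e^{-\CC(K)}\ge\eta k/(2e)$.

\subsection{Proof of Lemma~\ref{lem:high}}\label{pf:high}

Let $N=\lceil e^{16R/m}\rceil$. Under $Q$, let $X=(Z_1,\dots,Z_m)$ have independent coordinates, each uniform on $N$ equally spaced points from $1/2$ to $3/2$. Define $P_i=Z_iQ$. All expectations below are under $Q$.

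Every pair of hypotheses has $B_s=\beta(s):=\E[Z_1^sZ_2^{1-s}]$. This function is symmetric about $1/2$, and
\[
\beta''(s)\ge\tfrac12\E\log^2(Z_1/Z_2)\ge\tfrac49\operatorname{Var}(Z_1)\ge\tfrac1{27}.
\]
Hence $e^{-C_X}=\beta(1/2)$ and $\beta(s)\ge\beta(1/2)+(s-\frac12)^2/54$.

Let $I(U;X)\le R$. Since $\mu\ge Q/2$, Fact~\ref{fact:mi} applied to $\lfloor m/2\rfloor\ge m/3$ disjoint pairs of coordinates gives a pair, say $(1,2)$, with
\[
I_Q(U;Z_1,Z_2)\le6R/m\le\tfrac38\log N.
\]
By Fano's inequality, every estimate of $Z_1$ from $(U,Z_2)$ is wrong with probability at least $1/2$. Put $g=\E[Z_1|U]/\E[Z_2|U]$. Rounding $gZ_2$ to the nearest of the $N$ points is one such estimate, so
\[
\E(Z_1-gZ_2)^2\ge\frac1{8N^2}.
\]
Both $g$ and $z=Z_1/Z_2$ lie in $[1/3,3]$, and Taylor's formula gives
\[
z^s\le g^s+sg^{s-1}(z-g)-\frac{s(1-s)}{18}(z-g)^2.
\]
Multiply by $Z_2$ and take expectations. The linear term vanishes by the choice of $g$, and $\E[Z_2g^s]=B_s(KP_1,KP_2)$. Using $Z_2\le3/2$ and $s(1-s)+(s-\frac12)^2=\frac14$, we obtain
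\[
B_s(KP_1,KP_2)\ge\beta(s)+\frac{s(1-s)}{216N^2}\ge e^{-C_X}+\frac1{864N^2}.
\]
Thus $C_X-C(R)\ge\log(1+1/(864N^2))\ge e^{-AR/m}$.

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{pf:gauss}

\textit{Choice of weights.} Call $\omega\in\mathbb R^m$ admissible if $1/m\le\omega_i\le\epsilon/G$ for all $i$, and $\sum_i\omega_i\le2$. For such $\omega$, define
\[
M=\sum_i\omega_iP_i,\qquad v_i=\frac{\omega_iP_i}M,\qquad\tau=\frac{\epsilon^2}G,\qquad f_i(\omega)=P_i\{v_i\le\tau\}.
\]
Let $\sigma=\sum_iv_i\one\{v_i\le\tau\}$. Then $\sigma^2\le\tau\sum_{i,j}\min\{v_i,v_j\}$. By \eqref{eq:overlap} and $G\ge1$,
\[
\sum_xM(x)\sum_{i,j}\min\{v_i(x),v_j(x)\}\le2+\sum_{i\ne j}(\omega_i+\omega_j)e^{-c}\le6G.
\]
Since $M$ has total mass at most $2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:weights}
\sum_i\omega_if_i(\omega)=\sum_xM(x)\sigma(x)\le\sqrt{12G\tau}\le4\epsilon.
\end{equation}

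Given a probability vector $\zeta$ on $[m]$, set $\omega_i=\min\{\epsilon/G,\ \zeta_i+1/m\}$. This is admissible because $\epsilon\ge e^{-c}$. If $\omega_i=\epsilon/G$, then $f_i(\omega)\le2\tau/\omega_i=2\epsilon$. Otherwise $\zeta_i\le\omega_i$. By \eqref{eq:weights}, $\sum_i\zeta_if_i(\omega)\le6\epsilon$. The vector $(f_i(\omega))_i$ takes finitely many values as $\omega$ varies. The minimax theorem therefore provides a random admissible $\omega$ with $\E f_i(\omega)\le6\epsilon$ for every $i$.

\textit{The encoder.} Let $R=8G/\epsilon^3$. Draw this $\omega$ and a standard Gaussian vector $Z\in\mathbb R^m$, independently of each other and of $X$, and put
\[
\Xi_i=\sqrt{2Rv_i(X)}+Z_i,\qquad i\in[m].
\]
Let $U$ be the permutation that sorts $\Xi$. The mean of $\Xi$ given $(X,\omega)$ has squared norm $2R$, so its conditional law has relative entropy $R$ with respect to the standard Gaussian law. Hence $I(U;X)\le R$.

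\textit{The exponent.} Fix $i\ne j$, and let $X\sim P_i$. The event $v_i\le\tau$ has probability at most $6\epsilon$. Since $\omega_j/\omega_i\le\epsilon e^c$ and $\epsilon e^c\ge1$, the event $v_i<4v_j$ implies $P_i\le4\epsilon e^c\min\{P_i,P_j\}$. By \eqref{eq:overlap}, it has probability at most $4\epsilon$. Outside these two events, $\sqrt{v_i}-\sqrt{v_j}\ge\sqrt\tau/2$, and the conditional probability of $\Xi_i<\Xi_j$ is at most
\[
e^{-R\tau/8}=e^{-1/\epsilon}\le\epsilon.
\]
The test that compares $\Xi_i$ with $\Xi_j$ is a function of $U$, and it errs with probability at most $11\epsilon$ under each of the two hypotheses. Applying the Cauchy--Schwarz inequality on each of its two decision regions gives $B_{1/2}(KP_i,KP_j)\le2\sqrt{11\epsilon}$. Fact~\ref{fact:B}(c) completes the proof.

\end{document}
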